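# A short proof of false discovery control for model-free testing with matrix-valued predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yan, Zhang and Zhao (2026) select rows and columns of a matrix normal predictor by thresholding mirror statistics. They prove asymptotic control of the false discovery rate (FDR) through high-dimensional Gaussian approximation. We give an elementary proof that avoids this approximation. Given the responses, the null rows of the oracle estimator are exactly Gaussian, whatever the link function. The error from estimating the precision matrix only has to be small on average over the rows, and second moments show that it is. No weak dependence condition or limiting distribution is assumed. Beyond standard inequalities, the proof quotes only Plackett's identity and the univariate Berry–Esseen theorem.

*Keywords:* Mirror statistics, data splitting, matrix normal distribution

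## 1 Introduction

When each observation is a matrix, as in electroencephalography, the scientific question often concerns whole rows or columns: which electrodes, or which time points, carry information about an outcome? Li & Dong (2021) studied this selection problem without a regression model in fixed dimensions. Yan et al. (2026) let the dimensions diverge and added a guarantee on the FDR, using the data splitting method of Dai et al. (2023a). That guarantee is the subject of this paper.

The model is

$$Y=f(\mathbf X,\epsilon),\tag{1}$$

with $\mathbf X\in\mathbb R^{p\times q}$, an unknown function $f$, and noise $\epsilon$ independent of $\mathbf X$. The active rows $\mathcal I_L$ and active columns $\mathcal I_R$ satisfy $Y\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal I_L\mathcal I_R}$. The null hypotheses are $\mathcal H^L_j:j\notin\mathcal I_L$ and $\mathcal H^R_k:k\notin\mathcal I_R$. A selected set of rows $\widehat{\mathcal I}_L$ has false discovery proportion and rate

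$$\mathrm{FDP}^L=\frac{|\widehat{\mathcal I}_L\setminus\mathcal I_L|}{|\widehat{\mathcal I}_L|\vee1},\qquad \mathrm{FDR}^L=\mathrm E[\mathrm{FDP}^L].$$

The column quantities carry the superscript $R$.

**Proof Frameworks.** As described in their Section 2 and Remark 3.4, Yan et al. first use the Gaussian approximation theory of Chernozhukov et al. (2013, 2017) to show that each null statistic is nearly symmetric. They then follow Zhao & Xing (2022), whose argument uses assumed bounds on sums of correlations and limiting distribution functions. Related asymptotic arguments appear in Du et al. (2023) and Ye et al. (2024). Fan et al. (2025) give general sufficient conditions, which must be verified for each statistic. Symmetry of the individual statistics does not by itself give FDR control (Zhang 2026).

**Contributions.** Our target is the main result of Yan et al., their Theorem 3.3 on FDR control at the data-driven thresholds.

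- We replace the Gaussian approximation by an exact conditional distribution (Lemma 2.1), which gives symmetry and weak dependence together.
- We handle the estimated precision matrix, for null and active rows alike, by one averaged moment bound (Lemma A.1). No concentration or maximal inequality is needed.
- We obtain $\mathrm{FDP}\le a+o_P(1)$ at target level $a$, for both the data-driven and the oracle thresholds (Theorem 3.3). Element-wise control follows immediately.

Yan et al. place their Assumptions B.1–B.5 in a supplement that was not available to us. We therefore state our hypotheses in full and explain how each relates to their main text. We have not been able to compare the two lists line by line.

**Notations.** For a matrix $\mathbf A$, we write $A_j$ for its $j$-th row, $\|\mathbf A\|_F$ and $\|\mathbf A\|_2$ for its Frobenius and spectral norms, and $\|\mathbf A\|_1=\max_k\sum_j|A_{jk}|$. Vector norms are Euclidean. The law of $(Y,\mathbf X)$ may depend on the sample size $n$. Limits are taken as $n,p,q\to\infty$ with $p\asymp q$. The positive constants $c,C$ do not depend on $n$ and may change between lines.

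## 2 Problem setup

An i.i.d. sample $\{Y_i,\mathbf X_i\}_{i=1}^n$ is split, independently of its values, into halves $\mathcal D_1$ and $\mathcal D_2$.

**Assumption 1.** $\mathbf X\sim\mathcal{MN}_{p,q}(\mathbf 0,\mathbf U,\mathbf V)$, that is, $\mathbf X$ is centered Gaussian with $\mathrm{Cov}(X_{jl},X_{kl'})=U_{jk}V_{ll'}$. For a constant $\kappa$, the eigenvalues of $\mathbf U$ and $\mathbf V$ lie in $[1/\kappa,\kappa]$, and $0<\mathrm E[Y^4]\le\kappa(\mathrm E[Y^2])^2<\infty$.

Let $\boldsymbol\Omega=\mathbf U^{-1}$ and $\boldsymbol\Gamma=\mathbf V^{-1}$. Let $s_1\le p$ and $s_2\le q$ be their largest numbers of nonzero entries in a row.

**Assumption 2.** We have $s_1\log p\vee s_2\log q=o(\sqrt n)$. For $m=1,2$, the estimators computed from $\mathcal D_m$ satisfy

$$\|\widehat{\boldsymbol\Omega}^{(m)}-\boldsymbol\Omega\|=O_P\Big(s_1\sqrt{\tfrac{\log p}{nq}}\Big),\qquad \|\widehat{\boldsymbol\Gamma}^{(m)}-\boldsymbol\Gamma\|=O_P\Big(s_2\sqrt{\tfrac{\log q}{np}}\Big),$$

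in either of the norms $\|\cdot\|_1$ and $\|\cdot\|_2$.

Matrix normality, $p\asymp q$ and the growth condition on $s_1,s_2$ appear in the main text of Yan et al. Bounded eigenvalues are assumed by Zhao & Xing (2022), on whom they build. The estimation rate is the usual one for sparse matrix normal precision matrices (see Lyu et al. 2020). Of the response we require only a fourth moment.

Put $\mathbf M=\mathrm E[Y\mathbf X]$ and $\widehat{\mathbf M}^{(m)}=(2/n)\sum_{i\in\mathcal D_m}Y_i\mathbf X_i$. Define the signal and the oracle noise by

$$\mathbf A=\boldsymbol\Omega\mathbf M,\qquad \boldsymbol\xi^{(m)}=\boldsymbol\Omega(\widehat{\mathbf M}^{(m)}-\mathbf M).$$

Let $\mathcal N=\mathcal I_L^c$ be the set of null rows.

**Lemma 2.1.** *Under Assumption 1, $A_j=0$ for $j\in\mathcal N$. Given the responses in $\mathcal D_m$,*

$$(\xi^{(m)}_j)_{j\in\mathcal N}\sim\mathcal{MN}(\mathbf 0,\ h_m^2\boldsymbol\Omega_{\mathcal N\mathcal N},\ \mathbf V),\qquad h_m^2=\frac4{n^2}\sum_{i\in\mathcal D_m}Y_i^2 .$$

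Thus the unknown link affects the null rows only through the scalar $h_m$. All proofs are in the Supplement at the end of this paper.

## 3 Multiple testing using mirror statistics

### 3.1 Row and column testing

The row statistics of Yan et al. are

$$u_j=\langle\widehat A^{(1)}_j,\widehat A^{(2)}_j\rangle,\qquad \widehat{\mathbf A}^{(m)}=\widehat{\boldsymbol\Omega}^{(m)}\widehat{\mathbf M}^{(m)}.$$

At threshold $t\ge0$, the hypothesis $\mathcal H_j^L$ is rejected if $u_j>t$. Write

$$R(t)=\#\{j:u_j>t\},\qquad N_\pm(t)=\#\{j\in\mathcal N:\pm u_j>t\},$$

so that $\mathrm{FDP}^L(t)=N_+(t)/(R(t)\vee1)$. The data-driven and oracle thresholds at level $a\in(0,1)$ are

$$\tau_a=\min\Big\{t\ge0:\frac{\#\{j:u_j<-t\}}{R(t)\vee1}\le a\Big\},\qquad \tau_a^*=\min\Big\{t\ge0:\frac{N_-(t)}{R(t)\vee1}\le a\Big\}.$$

The minima exist because the counts are right-continuous step functions that vanish for large $t$. Also $\tau_a^*\le\tau_a$.

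Replacing $(\mathbf X,\widehat{\boldsymbol\Omega})$ by $(\mathbf X^T,\widehat{\boldsymbol\Gamma})$ gives the column statistics $v_k$ and the thresholds $\tau_b,\tau_b^*$. Each statement about rows therefore has a column version with the same proof.

**Theorem 3.1.** *Let $\rho_p=p^{7/8}\sqrt{\log p}$. Under Assumptions 1 and 2,*

$$D:=\sup_{t\ge0}|N_+(t)-N_-(t)|=O_P(\rho_p)=o_P(p).$$

Both thresholds satisfy $N_-(\tau)\le a\,(R(\tau)\vee1)$. Hence

$$\mathrm{FDP}^L(\tau)\le a+\frac{D}{R(\tau)\vee1},\qquad \tau\in\{\tau_a,\tau_a^*\}.\tag{2}$$

It remains to show that there are enough rejections. For the oracle threshold, one good deterministic threshold suffices.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Suppose there are $t_n\ge0$ and a constant $a'<a$ such that $\Pr(\mathrm{FDP}^L(t_n)\le a')\to1$ and $R(t_n)/\rho_p\to\infty$ in probability. Then $\limsup\mathrm{FDR}^L(\tau_a^*)\le a$.*

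For the data-driven threshold, Yan et al. introduce strong signal sets. These are sets on which all statistics exceed some positive constant with probability tending to one. We take their Assumption B.5 to mean that these sets contain a fixed fraction of the indices. We need only positivity of the statistics, which makes the condition independent of their scaling.

**Assumption 3.** There are a constant $\theta>0$ and deterministic sets $\mathcal S^L\subseteq\mathcal I_L$, $\mathcal S^R\subseteq\mathcal I_R$ with $|\mathcal S^L|\ge\theta p$ and $|\mathcal S^R|\ge\theta q$, such that

$$\Pr\big(\min_{j\in\mathcal S^L}u_j>0\big)\to1,\qquad \Pr\big(\min_{k\in\mathcal S^R}v_k>0\big)\to1.$$

**Theorem 3.3 (main theorem).** *Let Assumptions 1–3 hold and let $a,b\in(0,1)$. Then $\mathrm{FDP}^L(\tau_a)\le a+o_P(1)$ and $\mathrm{FDP}^R(\tau_b)\le b+o_P(1)$. In particular,*

$$\limsup_{n,p\to\infty}\mathrm{FDR}^L(\tau_a)\le a,\qquad \limsup_{n,q\to\infty}\mathrm{FDR}^R(\tau_b)\le b.$$

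*The same conclusions hold for $\tau_a^*$ and $\tau_b^*$.*

Nothing is required of the active rows outside $\mathcal S^L$. Remark C.1 gives a version for strong sets of size $o(p)$.

**Remark 3.4.** Several ingredients are borrowed. Controlling null counts by a variance bound and a monotone grid, and then dividing by the number of rejections, is the scheme of Xing et al. (2023) and Dai et al. (2023a,b), in the tradition of Storey et al. (2004). The use of bounded eigenvalues to bound a sum of correlations by $O(p^{3/2})$ comes from the same mirror statistic papers. Conditioning on one half of the data is used by Dai et al. (2023a) and Du et al. (2023). For a single Gaussian covariate, the exact conditional normality in Lemma 2.1 underlies resampling-free forms of the conditional randomization test (Candès et al. 2018, Liu et al. 2022). What we add is its joint use over all null rows, the averaged comparison in Lemma A.1, and the treatment of Assumption 3.

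### 3.2 Element-wise testing

Select the element $(j,k)$ when $u_j>\tau_a$ and $v_k>\tau_b$. The following is the counterpart of Corollary 3.6 of Yan et al.

**Corollary 3.5.** *If Assumptions 1–3 hold and the active elements are exactly $\mathcal I_L\times\mathcal I_R$, then the element-wise FDR satisfies $\limsup\mathrm{FDR}(\tau_a,\tau_b)\le a+b-ab$. The same holds for $(\tau_a^*,\tau_b^*)$.*

## 4 Discussions

Two of our supporting statements differ from those of Yan et al.

First, their Theorem 3.1 bounds the asymmetry of each null statistic by $Cs_1\log p/\sqrt{nq}$. We neither use nor reprove this bound, and Assumptions 1 and 2 are too weak to imply it. To see this, take $p=q$, $\mathbf U=\mathbf V=\mathbf I$, $Y=\mathrm{sign}(X_{11})$ and

$$\widehat{\boldsymbol\Omega}^{(m)}=\mathbf I+\sqrt{\log p/(nq)}\,(\mathbf e_1\mathbf e_2^T+\mathbf e_2\mathbf e_1^T).$$

For fixed $p$ and $n\to\infty$, the null statistic $nu_2/2$ converges in law to the inner product of two independent $N(\mu\mathbf e_1,\mathbf I)$ vectors, where $\mu^2=\log p/(\pi q)$. This limit has positive mean, so it is not symmetric. The bound therefore fails when $n$ grows fast enough with $p$. Our argument is unaffected, because it tolerates a small fraction of such rows.

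Second, their Theorem 3.2 asks that the limiting FDP at some fixed threshold be at most $a$. Our Theorem 3.2 needs no limit, but it asks for strict inequality and for many rejections at that threshold. The case of equality is covered here only under Assumption 3.

Some condition on the rejections is unavoidable. Let $Y$ be a random sign independent of $\mathbf X$, with $\mathbf U=\mathbf V=\widehat{\boldsymbol\Omega}^{(m)}=\mathbf I$, $p=q$ and $n=2p^2$. Then $\sum_j\mathrm E[u_j^2]\to0$, so $\mathrm{FDP}^L(t)\to0$ in probability for every fixed $t>0$. Yet the statistic of largest modulus is positive with probability $1/2$, and it is then falsely rejected.

# Supplement

Rescaling $Y$ changes neither $D$ nor the selected sets, so we assume $\mathrm E[Y^2]=1$. Put

$$z_j=\langle\xi_j^{(1)},\xi_j^{(2)}\rangle,\qquad \gamma=\frac{\sqrt q}{n},\qquad \eta=\frac{q^{1/4}}{n}=o(\gamma).$$

Here $\gamma$ is the scale of $z_j$, and $\eta$ is the error we tolerate.

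## A Two lemmas

**Proof of Lemma 2.1.** Let $\mathbf Z$ consist of the rows of $\boldsymbol\Omega\mathbf X$ indexed by $\mathcal N$. Since $\boldsymbol\Omega\mathbf U\boldsymbol\Omega=\boldsymbol\Omega$, we have $\mathbf Z\sim\mathcal{MN}(\mathbf 0,\boldsymbol\Omega_{\mathcal N\mathcal N},\mathbf V)$. For $j\in\mathcal N$ and $k\in\mathcal I_L$,

$$\mathrm{Cov}(Z_{jl},X_{kl'})=(\boldsymbol\Omega\mathbf U)_{jk}V_{ll'}=0.$$

So $\mathbf Z$ is independent of the active rows of $\mathbf X$. Given those rows, $Y$ is independent of $\mathbf X$, and hence of $\mathbf Z$. Therefore $\mathbf Z$ is independent of $Y$.

It follows that $A_j=\mathrm E[YZ_j]=0$ for $j\in\mathcal N$. The null rows of $\boldsymbol\xi^{(m)}$ then equal $(2/n)\sum_{i\in\mathcal D_m}Y_i\mathbf Z_i$. Given the responses, this is a fixed linear combination of independent copies of $\mathbf Z$, and it has the stated law. ∎

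**Lemma A.1.** *Under Assumptions 1 and 2, $\mathrm E[z_j^2]\le C\gamma^2$ for every row $j$. There is a random set $\mathcal E$ of rows with $|\mathcal E|=O_P(\rho_p)$ such that*

$$\big|u_j-z_j-\|A_j\|^2\big|\le\tfrac12\|A_j\|^2+\eta\qquad\text{for all }j\notin\mathcal E.\tag{3}$$

**Proof.** *Moments.* If $g$ is centered normal with variance at most $\kappa^2$, Cauchy–Schwarz gives $\mathrm E[Y^2g^2]\le C$, whatever the dependence between $Y$ and $g$. Apply this to $\langle x,(\boldsymbol\Omega\mathbf X)_j\rangle$ with $\|x\|\le1$, and to the entries of $\mathbf X$. We get

$$\mathrm E\langle x,\xi_j^{(m)}\rangle^2\le C/n,\qquad \mathrm E\|\widehat{\mathbf M}^{(m)}-\mathbf M\|_F^2\le Cpq/n.\tag{4}$$

Conditioning on $\mathcal D_1$ gives $\mathrm E[z_j^2]\le(C/n)\,\mathrm E\|\xi_j^{(1)}\|^2\le C\gamma^2$. Moreover $\|\mathbf M\|_F^2=\mathrm E[Y\langle\mathbf M,\mathbf X\rangle]\le\kappa\|\mathbf M\|_F$, so

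$$\|\mathbf M\|_F\le\kappa,\qquad\|\mathbf A\|_F\le\kappa^2.\tag{5}$$

*Plug-in error.* Write $\widehat{\mathbf A}^{(m)}=\mathbf A+\boldsymbol\xi^{(m)}+\mathbf P^{(m)}$, where $\mathbf P^{(m)}=\boldsymbol\Delta\widehat{\mathbf M}^{(m)}$ and $\boldsymbol\Delta=\widehat{\boldsymbol\Omega}^{(m)}-\boldsymbol\Omega$. The sum $\sum_j\|P_j^{(m)}\|$ is at most $\|\boldsymbol\Delta\|_1\sum_k\|\widehat M_k^{(m)}\|$, and also at most $\sqrt p\,\|\mathbf P^{(m)}\|_F$. For either norm it is therefore at most $\sqrt p\,\|\boldsymbol\Delta\|\,\|\widehat{\mathbf M}^{(m)}\|_F$. By (4), (5) and Assumption 2,

$$\Big(\sum_j\|P_j^{(m)}\|\Big)^2=O_P\Big(\frac{p^2\log p}{n}\Big[\frac{s_1^2}{pq}+\frac{s_1^2}{n}\Big]\Big)=O_P\Big(\frac{p^2\log p}{n}\Big).\tag{6}$$

The last step uses $s_1\le p\asymp q$ and $s_1^2=o(n)$.

*Expansion.* Write $\bar x=x/\|x\|$, with $\bar0=0$, and set

$$d_j=\sum_{m=1}^2\Big(\|P_j^{(m)}\|+|\langle\bar A_j,\xi_j^{(m)}\rangle|+|\langle\bar P_j^{(3-m)},\xi_j^{(m)}\rangle|\Big).$$

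In each inner product, the first vector is independent of the second. By (4), each has expected modulus at most $C/\sqrt n$. With (6), this gives $\sum_jd_j=O_P(p\sqrt{\log p/n})$. Hence $\mathcal E=\{j:d_j^2>\eta\}$ has at most $\eta^{-1/2}\sum_jd_j=O_P(\rho_p)$ elements.

Finally,

$$\begin{aligned}u_j-z_j-\|A_j\|^2={}&\big\langle A_j,\ \xi_j^{(1)}+\xi_j^{(2)}+P_j^{(1)}+P_j^{(2)}\big\rangle\\&+\langle\xi_j^{(1)},P_j^{(2)}\rangle+\langle P_j^{(1)},\xi_j^{(2)}\rangle+\langle P_j^{(1)},P_j^{(2)}\rangle.\end{aligned}$$

The first line on the right has modulus at most $\|A_j\|d_j\le\|A_j\|^2/2+d_j^2/2$. The terms on the second line are bounded by the products of three different pairs among the six summands of $d_j$, so together they contribute at most $d_j^2/2$. This proves (3). ∎

## B Proof of Theorem 3.1

We may assume that $\mathcal N$ is nonempty. Chebyshev's inequality gives $nh_m^2/2\to1$ in probability, so we may also work on the event $h_1h_2>0$.

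Let $\mathcal F$ be generated by $\mathcal D_1$ and the responses in $\mathcal D_2$. By Lemma 2.1, given $\mathcal F$, the vector $(z_j)_{j\in\mathcal N}$ is centered Gaussian with

$$\mathrm{Cov}(z_j,z_k\mid\mathcal F)=h_2^2\,\Omega_{jk}\ \xi_j^{(1)}\mathbf V\xi_k^{(1)T}.\tag{7}$$

The two counts $Q_\pm(t)=\#\{j\in\mathcal N:\pm z_j>t\}$, $t\in\mathbb R$, therefore have the same conditional mean $H(t)$. Almost surely, $H$ decreases continuously from $|\mathcal N|$ to $0$.

*Step 1: both counts are uniformly close to $H$.* Let $(g_1,g_2)$ be standard bivariate normal with correlation $r$. Plackett's (1954) identity states that $\frac{\partial}{\partial r}\Pr(g_1>x,g_2>y)$ equals the joint density at $(x,y)$. That density is at most $(2\pi\sqrt{1-r^2})^{-1}$. Integrating from $0$ to $r$ gives

$$|\mathrm{Cov}(\mathbb 1(g_1>x),\mathbb 1(g_2>y))|\le\frac{\arcsin|r|}{2\pi}\le|r|.$$

By Cauchy–Schwarz, the correlations in (7) have modulus at most $|\Omega_{jk}|/\sqrt{\Omega_{jj}\Omega_{kk}}\le\kappa|\Omega_{jk}|$. Thus, for every $t$,

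$$\mathrm{Var}(Q_\pm(t)\mid\mathcal F)\le\kappa\sum_{j,k}|\Omega_{jk}|\le\kappa p\|\boldsymbol\Omega\|_F\le\kappa^2p^{3/2}.$$

Take $L=\lceil p^{1/8}\rceil$ and $\mathcal F$-measurable points $-\infty=t_0<\dots<t_L=\infty$ with $H(t_i)=|\mathcal N|(1-i/L)$. Since $Q_\pm$ and $H$ are monotone,

$$\sup_t|Q_\pm(t)-H(t)|\le\frac pL+\sum_{i=1}^{L-1}|Q_\pm(t_i)-H(t_i)|.$$

The right side has conditional mean at most $p/L+L\kappa p^{3/4}$, so it is $O_P(p^{7/8})$.

*Step 2: $H$ changes little over a distance $\eta$.* By (7), the conditional standard deviation of $z_j$ is at least $h_2\|\xi_j^{(1)}\|/\kappa$. Bounding the normal density gives

$$\sup_t\{H(t-\eta)-H(t+\eta)\}\le\frac{\kappa\eta}{h_1h_2}\sum_{j\in\mathcal N}\frac{h_1}{\|\xi_j^{(1)}\|}.$$

By Lemma 2.1, given the responses, $\kappa^2\|\xi_j^{(1)}\|^2/h_1^2$ stochastically dominates $\chi^2_q$. Since $\mathrm E[1/\chi_q^2]=1/(q-2)$, each summand has conditional mean at most $\kappa/\sqrt{q-2}$. The right side is therefore $O_P(\eta np/\sqrt q)=O_P(p^{3/4})$.

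*Step 3: return to $u_j$.* Null rows have $A_j=0$, so (3) gives $|u_j-z_j|\le\eta$ on $\mathcal N\setminus\mathcal E$. Hence, for all $t$,

$$Q_\pm(t+\eta)-|\mathcal E|\le N_\pm(t)\le Q_\pm(t-\eta)+|\mathcal E|.$$

By Steps 1 and 2, both $N_+$ and $N_-$ are uniformly within $O_P(\rho_p)$ of $H$. ∎

## C Proofs of the FDR bounds

Since an FDP lies in $[0,1]$, the bound $\mathrm{FDP}\le a+o_P(1)$ implies $\limsup\mathrm{FDR}\le a$.

**Proof of Theorem 3.2.** By Theorem 3.1, $N_-(t_n)/(R(t_n)\vee1)\le\mathrm{FDP}^L(t_n)+o_P(1)$. This is at most $a$ with probability tending to one. On that event $\tau_a^*\le t_n$, so $R(\tau_a^*)\ge R(t_n)$. Now apply (2). ∎

**Proof of Theorem 3.3.** By (2), Theorem 3.1 and $R(\tau_a^*)\ge R(\tau_a)$, it suffices to prove

$$\Pr(R(\tau_a)\ge\theta p/2)\to1.\tag{8}$$

Fix $K>0$, and let $\mathcal W=\{j\in\mathcal S^L:\|A_j\|^2\le K\gamma\}$. We first show that $|\mathcal W|=o(p)$, because noise would otherwise make some statistic in $\mathcal S^L$ negative.

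*Step 1: $z_j<-2K\gamma$ with probability bounded below.* Let $g$ be standard normal, possibly dependent on $Y$. Hölder's inequality gives $\mathrm E|Yg|^3\le C$. For a small enough constant $\delta>0$, Cauchy–Schwarz gives

$$\mathrm E[Y^2g^2]\ge\delta^2\,\mathrm E[Y^2\mathbb 1(|g|>\delta)]\ge\delta^2\big(1-\sqrt{\kappa\Pr(|g|\le\delta)}\big)\ge\delta^2/2.$$

For a unit vector $x$, the variable $Y\langle x,(\boldsymbol\Omega\mathbf X)_j\rangle$ thus has bounded third absolute moment, second moment at least $c_0=\delta^2/(2\kappa^2)$, and mean $\langle x,A_j\rangle$. By (5), all but $O(1)$ rows have $\|A_j\|^2\le c_0/2$. In the rest of this step $j$ is such a row, so the variance is at least $c_0/2$.

The Berry–Esseen theorem (Feller 1971, Section XVI.5) states that the standardized sum of $\ell$ i.i.d. copies of a centered variable $w$ has a distribution function within $3\,\mathrm E|w|^3/\{(\mathrm E[w^2])^{3/2}\sqrt\ell\}$ of the standard normal one. So for each $\lambda>0$ there is $\beta(\lambda)>0$ such that, for large $n$ and uniformly in $j$, $m$ and unit $x$,

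$$\Pr\big(\langle x,\xi_j^{(m)}\rangle<-\lambda/\sqrt n\big)\ge\beta(\lambda).\tag{9}$$

Put $\beta_1=\beta(1)$. The fraction of coordinates of $\xi_j^{(1)}$ below $-1/\sqrt n$ has mean at least $\beta_1$. It is therefore at least $\beta_1/2$ with probability at least $\beta_1/2$, and in that case $\|\xi_j^{(1)}\|^2\ge\beta_1q/(2n)$. Condition on $\mathcal D_1$ and apply (9) with $m=2$, $x=\bar\xi_j^{(1)}$ and $\lambda=2K\sqrt{2/\beta_1}$. This yields

$$\Pr(z_j<-2K\gamma)\ge c_K:=\beta_1\beta(\lambda)/2>0.$$

*Step 2: $|\mathcal W|=o(p)$.* Let $T=\#\{j\in\mathcal W:z_j<-2K\gamma\}$. By (3), a row counted by $T$ and lying outside $\mathcal E$ has $u_j<-K\gamma/2+\eta$, which is negative for large $n$. Assumption 3 then gives $T\le|\mathcal E|$ with probability tending to one. Since $T\le p$, it follows that $\mathrm E[T]=o(p)$. Step 1 gives $\mathrm E[T]\ge c_K(|\mathcal W|-O(1))$, so $|\mathcal W|=o(p)$.

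*Step 3: the threshold $t=K\gamma/4$ is admissible.* Let $\mathcal B=\mathcal E\cup\{j:|z_j|>t/2\}$. By Lemma A.1, the second set has expected size at most $Cp/K^2$. Markov's inequality gives

$$\Pr(|\mathcal B|>a\theta p/4)\le C/K^2+o(1),$$

where $C$ does not depend on $K$.

For large $n$ we have $\eta\le t/2$, so (3) gives $u_j\ge\|A_j\|^2/2-t$ for every $j\notin\mathcal B$. Thus every row with $u_j<-t$ lies in $\mathcal B$, and every row in $\mathcal S^L\setminus(\mathcal W\cup\mathcal B)$ has $u_j>t$. When $|\mathcal B|\le a\theta p/4$ and $n$ is large, Step 2 now gives

$$R(t)\ge\theta p/2,\qquad\#\{j:u_j<-t\}\le a\theta p/4\le aR(t).$$

Then $\tau_a\le t$, and so $R(\tau_a)\ge\theta p/2$. The probability in (8) therefore has lower limit at least $1-C/K^2$. Since $K$ was arbitrary, (8) follows. ∎

**Remark C.1.** Steps 1 and 2 can be omitted if the strong statistics are assumed to exceed the noise scale, and smaller strong sets are then allowed. Suppose $\Pr(\min_{j\in\mathcal S}u_j>t_n)\to1$ for a deterministic set $\mathcal S$ and some $t_n>0$, with

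$$\rho_p+p(\gamma/t_n)^2=o(|\mathcal S|).$$

This forces $\eta=o(t_n)$. By (3), $u_j<-t_n$ then requires $j\in\mathcal E$ or $|z_j|>t_n/2$, which by Lemma A.1 holds for $o_P(|\mathcal S|)$ rows. So $\tau_a\le t_n$ and $R(\tau_a)\ge|\mathcal S|$ with probability tending to one. The row conclusions of Theorem 3.3 follow from (2).

**Proof of Corollary 3.5.** If no row or no column is selected, the element-wise FDP is zero. Otherwise the selected elements and the correctly selected elements are both product sets, so $1-\mathrm{FDP}=(1-\mathrm{FDP}^L)(1-\mathrm{FDP}^R)$. In either case, Theorem 3.3 gives $\mathrm{FDP}\le1-(1-a)(1-b)+o_P(1)$. ∎
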